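# Superpolynomial Lower Bounds for Evolutionary Policy Iteration under Blind Schedules and Symmetric Mutation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article shows that two broad ways of tuning the mutation step of Evolutionary Policy Iteration (EPI) cannot make it polynomial, even with exact policy evaluation. The instances are Markov decision processes (MDPs) with $N$ states, two actions, values in $[0,1]$, data of polynomial bit length and a discount factor exponentially close to one.

First, suppose that each iteration offers a set of state–action pairs and adopts the improving ones, and that the sequence of sets has an arbitrary distribution that does not depend on the MDP. Then on some instance, with high probability, the policy stays more than $1/3$ from optimal for $N^{\Omega(\log N)}$ iterations. This covers EPI with one single-state mutant per iteration under any such schedule, and every asynchronous policy iteration whose update order is drawn in advance. Second, suppose that EPI uses $k$ independent mutants of the elite, each changing a uniformly random set of states of adaptively chosen size. Then one instance forces $2^{\Omega((N/k)^{1/10})}$ iterations, however the sizes are chosen.

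**Index Terms**

Evolutionary Policy Iteration, policy switching, Markov decision processes, pivot rules, lower bounds.

## I. INTRODUCTION

This article studies how long Evolutionary Policy Iteration takes to converge. EPI was introduced by Chang et al. [1] to solve discounted MDPs by mutation and policy switching. Hannah and Powell [2] carried it over to one-stage problems with sampled costs, choosing it in part because its local search can be tuned. Both convergence proofs wait for a random mutation to produce an optimum outright, which in an MDP can take exponentially many draws. The practical hope is that well-tuned local mutation does far better. The hope is reasonable, since an MDP has no suboptimal local optima and every policy is at most $N$ improving single-state changes away from an optimal one.

We work with $N$ states $\mathcal X$, actions $\mathcal A=\{0,1\}$ and a discount factor $\gamma<1$, and we maximize reward. An *instance* is such an MDP whose values lie in $[0,1]$ and whose data, including $\gamma$, are rationals of bit length at most a fixed polynomial in $N$. Linear programming solves every instance in polynomial time. A policy $\pi$ is *poor* if

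$$\max_{x\in\mathcal X}\big(V^*(x)-V^\pi(x)\big)>1/3 .$$

We prove two lower bounds on how long the elite policy remains poor, both with exact evaluation.

- Theorem 1 gives $N^{\Omega(\log N)}$ iterations for every *blind schedule*. This is any deterministic or random sequence of sets of offered actions, chosen without reference to the MDP, from which the improving offers are adopted. The offers may be nonuniform, time-varying and arbitrarily correlated.
- Theorem 2 gives $2^{\Omega((N/k)^{1/10})}$ iterations for policy switching among the elite and $k$ independent mutants of it, when mutation treats the states symmetrically. Mutation strengths may be adapted with full knowledge of the MDP.

Superpolynomial bounds on MDPs are known for several individual rules. These include a least-index rule [3], Howard's rule [4], [5], [6], Random-Edge and Random-Facet [7], and Cunningham's round-robin rule [8]. Zhong and Ye [9] recently treated Howard's rule on deterministic MDPs. There are also bounds for combinations of three classical rules [10] and for ranking-based rules with restricted memory [11]. For the individual rules, the known bounds are larger than ours. The new feature of Theorem 1 is that it holds for every blind schedule, with no restriction on the memory or randomness used to generate it. We know of no earlier superpolynomial bound for this class, or for policy switching with tunable multi-state mutation.

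Several ingredients have precedents. Gates that pay off only when a cycle is fully closed are due to Friedmann [4]. Duplicating decisions to control a randomized rule is an idea of [7], circuits were embedded in policy iteration in [12], and the passage to a discount factor near one follows [6]. What we add is a counter whose timing survives a schedule that neglects arbitrary sets of states for arbitrary periods.

Section II states the algorithms. Section III builds the instances, Section IV proves the lower bounds, and Section V discusses their scope.

## II. EPI AND BLIND SCHEDULES

Let $\Delta^\pi(x)$ be the gain from taking the action other than $\pi(x)$ once at $x$ and then following $\pi$. For any policies $\pi,\pi'$, the Bellman equations give

$$V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}\big(\Delta^\pi\,\mathbf 1_{\{\pi'\ne\pi\}}\big). \tag{1}$$

Thus switching any set of states with $\Delta^\pi\ge0$ lowers no value. If only $x$ is switched, the change in value at $x$ has the sign of $\Delta^\pi(x)$. Taking $\pi'$ optimal in (1) shows that a nonoptimal $\pi$ has an improving switch toward $\pi'$, which gives the path of length at most $N$ mentioned above.

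Algorithm 1 is EPI with the population used in [2], namely the elite and $k$ mutants of it.

**Algorithm 1: EPI with symmetric mutation**

1. Start from a given policy $\pi_0$. For $t=1,2,\dots$, repeat steps 2–4.
2. Choose strengths $\kappa_1,\dots,\kappa_k\in\{0,\dots,N\}$. The choice may be random and may depend on the MDP and the past.
3. Independently for each $i$, form a mutant by switching $\pi_{t-1}$ on a uniformly random set of $\kappa_i$ states. Let $\Lambda(t)$ consist of $\pi_{t-1}$ and the mutants.
4. (Policy switching.) At each $x$, let $\pi_t(x)$ be the action of a policy in $\Lambda(t)$ with the largest value at $x$.

Random strengths give independent per-state mutation at any rate, uniform mutation in a Hamming ball, global mutation, and all mixtures of these. The vector $W=\max_{\pi\in\Lambda(t)}V^\pi$ is at most its image under the Bellman operator of $\pi_t$. Hence $V^{\pi_t}\ge W\ge V^{\pi_{t-1}}$, as in [1].

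Algorithm 2 drops symmetry and independence. A *blind schedule* is any joint distribution of an initial policy $\pi_0$ and sets $O_1,O_2,\ldots\subseteq\mathcal X\times\mathcal A$ that depends on the instance only through $N$.

**Algorithm 2: Policy iteration under a blind schedule**

1. Draw $\pi_0,O_1,O_2,\dots$. For $t=1,2,\dots$, repeat step 2.
2. Consider the states $x$ with $(x,1-\pi_{t-1}(x))\in O_t$. Obtain $\pi_t$ by switching all of those with $\Delta^{\pi_{t-1}}(x)>0$, and any of those with $\Delta^{\pi_{t-1}}(x)=0$.

By (1), values again never decrease. If each $O_t$ involves a single state, this is EPI with one single-state mutant. Offering every pair gives Howard's rule, and offering pairs cyclically gives Cunningham's rule. Offering both actions of a uniformly random state gives Random-Edge, apart from idle iterations.

## III. THE HARD INSTANCES

We first describe an abstract counter and determine which moves it favors. We then realize it as an MDP.

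### A. A counter made of gates

Fix integers $r\ge2$ and $d\ge1$. Gates lie on levels $d+1,d,\dots,1$. Each level $j\le d$ is a row of $r$ blocks. A block consists of a *reset timer*, a *wipe timer* and a *guard*, in that order. Level $d+1$ consists of a wipe timer and a guard. Number the $m=3rd+2$ gates row by row from the top, and let $j(g)$ be the level of gate $g$.

Every gate has one *plain exit*. A guard $G$ has a further exit $(G,g)$ for each gate $g$ on a lower level. No gate has more than $m$ exits. A *configuration* declares each exit open or closed. A gate is closed, written $\sigma_g=1$, if all its exits are closed. Otherwise it is open and $\sigma_g=0$.

Put $M=m+2$ and $Q=3mM^d$. Let $\beta_g=Q^m$ for timers and $\beta_g=Q^{m-g}$ for guards. For a small $\varepsilon>0$, define recursively

$$f_g=p_g-\varepsilon\beta_g(1-p_g),\qquad z_g=\sigma_gf_g,\qquad w_g=p_g-z_g. \tag{2}$$

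Here $p_1=1$, and $p_g=z_{g-1}$ if $g$ is not first on its level. If $g$ is first on level $j\le d$, then $p_g$ is the sum of $w_G$ over the guards $G$ of level $j+1$.

The *signal* of a plain exit is $\psi_y=0$, and that of $y=(G,g)$ is $\psi_y=M^{d+1-j(g)}w_g$. As a function of $z$, each $f_g$ is affine in $z_1,\dots,z_{g-1}$, and each signal is linear. The *drive* of an exit $y$ of gate $g$ is

$$D_y=f_g+\sum_{y'\text{ open exit of }g}(\psi_y-\psi_{y'}). \tag{3}$$

We say that $y$ *prefers closed* if $D_y\ge\varepsilon/2$ and *prefers open* if $D_y\le-\varepsilon/2$.

In a fixed configuration these quantities are polynomials in $\varepsilon$. Their coefficients are integers whose absolute values sum to at most $2^{\mathrm{poly}(m)}$. A hat denotes the constant coefficient and a dot the linear one. Fix $\varepsilon=2^{-\mathrm{poly}(m)}$ so small that in every configuration:

- $\varepsilon\beta_g\le1/10$ and $|z_g-\hat z_g|\le5^{-m}/(8m)$ for all $g$;
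- if $(\hat D_y,\dot D_y)\neq(0,0)$, then $|D_y|\ge\varepsilon/2$ and $D_y$ has the sign of the first nonzero entry.

By induction, $\hat p_g,\hat z_g,\hat w_g\in\{0,1\}$ and each level has at most one gate with $\hat w_g=1$. Call $g$ *live* if $\hat p_g=1$, and *pending* if it is live and open, that is, if $\hat w_g=1$. Level $j\le d$ has live gates exactly when a guard of level $j+1$ is pending. In that case its pending gate is its first open gate, if it has one. The lowest pending gate is called *critical*.

**Lemma 1.** *In every configuration:*

*(a) All exits of the critical gate prefer closed.*

*(b) If $g$ is critical, $G\neq g$ is pending and $(G,g)$ is open, then all other exits of $G$ prefer open.*

*(c) The exit of a timer that is not live prefers open.*

*(d) If a wipe timer $g$ is critical and all timers numbered after it are open, then all exits of the guard $g+1$ prefer open.*

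**Proof:** (a) The critical gate has $\hat f=1$, and no lower gate is pending. Hence $\hat D_y=1$.

(b) Let $S=M^{d+1-j(g)}\ge M$. Then $\hat\psi_{(G,g)}=S$, and every other exit $y$ of $G$ has $0\le\hat\psi_y\le S/M$. So $\hat D_y\le1+mS/M-S\le-1$.

(c) From (2), $\dot f_g=\dot p_g-\beta_g(1-\hat p_g)$. In particular, a live closed gate has $\hat w_g=\dot w_g=0$. We show by induction that every non-live gate $g$ has $\dot f_g<0$, and that it has $\dot p_g\le0$ unless it is first on its level.

If $g$ is not first, its predecessor is open or non-live. Hence $\dot p_g=\dot z_{g-1}\le0$ and $\dot f_g<0$.

If $g$ is first, it is a timer and no guard $G$ on the level above is pending. Such a guard has $\dot w_G=0$ if it is live. If it is not live, then $\dot w_G=\dot p_G\le0$ when it is open and $\dot w_G=\beta_G$ when it is closed. So $\dot p_g\le\sum_G\beta_G<Q^m=\beta_g$, and $\dot f_g<0$.

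A timer has $D_y=f_g$, and $\hat f_g=0$ if it is not live. This proves (c).

(d) Let $G=g+1$. Then $p_G=0$ and $f_G=-\varepsilon\beta_G$. If $G$ is closed, then $D_y=f_G$ and we are done.

Otherwise $z_G=w_G=0$. Later timers have $z=0$. Each later guard $G'$ therefore has $p_{G'}=0$ and $w_{G'}=-z_{G'}\in\{0,\varepsilon\beta_{G'}\}$. Earlier guards on the level of $G$ are live and closed. Consequently every gate $l$ on a lower level satisfies

$$\hat w_l=0,\qquad |\dot w_l|\le\sum_{\text{guards }G'>G}\beta_{G'}\le\frac{\beta_G}{Q-1}.$$

Thus $\hat D_y=0$ and $\dot D_y\le-\beta_G+2mM^d\beta_G/(Q-1)<0$. ∎

### B. The MDP

Fix an even integer $L$ and thresholds $u_1,\dots,u_{d+1}\in(0,1)$. Let $\eta>0$ be small and put $\zeta=\eta^2$. The MDP has the following parts. The two actions of a state are identical unless stated otherwise.

*1) Terminal states.* There are absorbing states `goal` and `fail`. The reward is $1-\gamma$ per period at `goal` and zero elsewhere. A possibly empty row of states, the *corridor*, leads to `goal`. At each corridor state one action moves forward and the other moves to `fail`. A policy is *viable* if it moves forward throughout the corridor. Let $x_+$ be the first corridor state,или `goal` if the corridor is empty. Padding states, which move to `fail`, bring the number of states to $N$.

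*2) Gates.* Gate $g$ has states $h_g,U_g,B_g$ and a scale $\lambda_g$, defined in order of $g$. For a vector $v$ indexed by states, put

$$Z_l=\big(v(h_l)-v(B_l)\big)/\lambda_l .$$

In the affine form $f_g$, substitute $Z_l$ for $z_l$ and multiply the constant term by $v(x_+)$. This gives a linear form $\sum_xa_xv(x)$. Set $\lambda_g=1/\sum_x|a_x|$. State $U_g$ moves to $x$ with probability $\lambda_g\max(a_x,0)$, and $B_g$ does so with probability $\lambda_g\max(-a_x,0)$. Both move to `fail` otherwise.

The coefficients of $f_g$ are at most 2 in absolute value and its constant term is at most 1. Induction gives $5^{1-g}\le\lambda_g\le1$.

*3) Signals.* Exit $y$ of gate $g$ has a state $F_y$. Write $\lambda_g\psi_y(Z)=\sum_xb_{y,x}v(x)$, where $x$ ranges over the $2m$ states $h_l,B_l$. Note that $\sum_xb_{y,x}=0$. Choose an integer $C=2^{\mathrm{poly}(m)}$ bounding all $|b_{y,x}|$. State $F_y$ moves to each such $x$ with probability $\eta(C-b_{y,x})$, and sends the remaining probability $1-2mC\eta$ to $B_g$.

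*4) Decisions.* Exit $y$ of gate $g$ also has an entry state $E_y$ and a row of $L$ states called its *copies*. The successor of the last copy is $h_g$.

- At a copy, the action *close* moves to the successor. The action *open* moves to the successor with probability $\zeta^2$ and to $E_y$ otherwise.
- State $E_y$ moves to $F_y$ or to the first copy, with odds $\zeta^{2\ell+1}:1$, where $\ell=\lfloor u_{j(g)}L\rfloor$.
- State $h_g$ moves to $U_g$ or to an entry state of one of its exits, with weight $\eta$ for $U_g$ and weight 1 for each entry state.

Apart from the corridor and padding, there are at most $2+3m+m^2(L+2)$ states.

Given a policy, let $o_y$ be the fraction of copies of $y$ that use *open*, and let $c_y=1-o_y$. The configuration of the policy declares exit $y$ of gate $g$ closed exactly when $o_y\le u_{j(g)}$.

**Lemma 2.** *The numbers $\eta$ and $\gamma$ can be chosen so that the MDP is an instance and the following hold for all viable $\pi,\pi'$.*

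*(a) If $y$ prefers closed (open) under $\pi$, then close (open) has the strictly larger one-step value with respect to $V^\pi$ at every copy of $y$.*

*(b) If $V^{\pi'}\ge V^\pi$, then $\hat z(\pi')\ge\hat z(\pi)$ in lexicographic order.*

*(c) If $\hat z_2(\pi)=0$, then $\pi$ is poor.*

*(d) Every copy has positive value under $\pi$, and value zero under any nonviable policy.*

**Proof:** Under every policy, absorption is reachable from every state. Indeed, copies can reach $h_g$, which can reach $U_g$; $E_y$ can reach $F_y$ and then $B_g$; and $U_g,B_g$ lead only to earlier gates, $x_+$ or `fail`. Also $U_1$ leads to $x_+$, and each later $U_g$ can move to an earlier $h_l$. Every path from a copy to `goal` crosses the corridor. This proves (d).

Let $v$ be the probability of reaching `goal` under a viable policy. We prove (a)–(c) for $v$ with margins, and then choose $\gamma$. Write $O^*(\eta)$ for a quantity bounded by $2^{\mathrm{poly}(m)}\eta$, uniformly in the policy and in $L$. For exits $y,y'$ of $g$, the construction gives

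$$\begin{aligned}v(U_g)-v(B_g)&=\lambda_gf_g(Z),\\ v(F_{y'})-v(F_y)&=\eta\lambda_g\big(\psi_y(Z)-\psi_{y'}(Z)\big),\\ v(F_y)&=v(B_g)+O^*(\eta).\end{aligned}\tag{4}$$

Let $q_y$ be the probability of reaching $F_y$ before $h_g$ from $E_y$. If $i$ copies use *open*, then $q_y/(1-q_y)=\zeta^{2(\ell-i)+1}$. So $q_y\le\zeta$ when $y$ is closed and $q_y\ge1-\zeta$ when $y$ is open. Eliminating the entry states from the equation at $h_g$ gives

$$\Big(\eta+\sum_yq_y\Big)v(h_g)=\eta\,v(U_g)+\sum_yq_y\,v(F_y). \tag{5}$$

Thus $v(h_g)$ is within $O^*(\eta)$ of $v(U_g)$ if $g$ is closed, and of $v(B_g)$ if it is open. That is, $Z_g=\sigma_gf_g(Z)+O^*(\eta)$. By induction on $g$, $Z=z+O^*(\eta)$. Equations (3)–(5) now give

$$\Big(\eta+\sum_{y'}q_{y'}\Big)\big(v(h_g)-v(F_y)\big)=\eta\lambda_g\big(D_y+O^*(\eta)\big). \tag{6}$$

Choose $\eta=2^{-\mathrm{poly}(m)}$ so that $2mC\eta\le1/2$, the error term in (6) is at most $\varepsilon/4$, and

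$$|Z_g-\hat z_g|\le\nu:=5^{-m}/(4m)\quad\text{for all }g.$$

For (a), consider a copy followed by $i'$ copies that use *open*. The one-step value of *close* minus that of *open* is

$$(1-\zeta^2)\,\zeta^{2i'}q_y\big(v(h_g)-v(F_y)\big).$$

When $y$ has a preference, (6) shows that this has the sign of $D_y$ and magnitude at least $2^{-\mathrm{poly}(N)}$.

For (b), suppose the first coordinate of $\hat z$ that changes is $g$, and that it falls from 1 to 0. The value $v(B_g)$ is a fixed convex combination of $0$, $1$ and the numbers $v(B_l)$ and $v(h_l)=v(B_l)+\lambda_lZ_l$ for $l<g$. By induction it changes by at most $2(g-1)\nu$. Hence $v(h_g)$ falls by at least $\lambda_g-2m\nu\ge5^{-m}/2$.

For (c), we have $\lambda_1=1$, $v(B_1)=0$ and $\lambda_2=1/(2+3\varepsilon\beta_2)>0.43$. Also $v(B_2)$ is the same for all viable policies. Closing every copy gives $\hat z_2=1$. So a policy with $\hat z_2=0$ loses at least $\lambda_2(1-2\nu)>0.4$ at $h_2$.

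Finally, all transition probabilities are rationals of polynomial bit length. Absorption is reachable within $N$ steps, so its expected time is at most $2^{\mathrm{poly}(N)}$ under every policy. Hence $\|V^\pi-v\|_\infty\le(1-\gamma)2^{\mathrm{poly}(N)}$. A sufficiently small $1-\gamma=2^{-\mathrm{poly}(N)}$ preserves all three conclusions. ∎

## IV. CONVERGENCE TIME

The algorithms cannot tell the groups of copies apart, so they reach all groups at nearly the same rate. A waiting guard has one exit that wants to close, namely the exit assigned to the critical gate. The critical gate has the easier threshold and closes first, after which the guard's progress is undone. The next lemma makes this precise. In it, $\rho(s,t)$ should be read as the fraction of decisions neglected between times $s$ and $t$.

Let $\Phi(\rho,c)$ be nondecreasing in $\rho$ and nonincreasing in $c$ on $[0,1]^2$. Assume that $1/5\ge u_1\ge\dots\ge u_{d+1}\ge\delta>0$ and that, for $j\le d$,

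$$\Phi(2u_j,3u_{j+1})>u_j+\delta,\qquad \Phi(u_j-\delta,3u_{j+1})>u_{j+1}+\delta. \tag{7}$$

**Lemma 3.** *Let $\pi_0,\dots,\pi_T$ be viable policies with nondecreasing values. Suppose there are numbers $\rho(s,t)\in[0,1]$, nonincreasing in $t$ and with $\rho(0,0)=1/2$, such that for every exit $y$ and all $s\le t\le T$:*

*(H1) If $y$ prefers closed throughout $[s,t)$, then $o_y(t)\le\rho(s,t)+\delta$. If it prefers open throughout $[s,t)$, then $c_y(t)\le\rho(s,t)+\delta$.*

*(H2) $o_y(t)\ge\rho(0,t)-\delta$, and for $s>0$, $o_y(t)\ge\Phi(\rho(s,t),c_y(s))-\delta$.*

*Then $\pi_t$ is poor at every $t\le T$ by which the policy has changed fewer than $r^d$ times.*

**Proof:** Any exit with $c_y\le7/10$ is open. We use this whenever $c_y\le3u_j$ or $c_y\le1/2+\delta$.

Let $I_0$ be the empty list. Let $I_j$ be the concatenation, over the $r$ blocks of level $j$, of the lists

$$(\text{reset timer},\ \text{wipe timer},\ I_{j-1},\ \text{guard}).$$

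The *itinerary* is (gate 1, $I_d$, gate 2). It has at least $r^d$ entries. A guard *encloses* the entries strictly between its wipe timer and itself.

Each entry has a *phase* $[s,s')$. The first phase starts at 0, and each later one starts when the previous one ends. A phase ends at the first time $s'>s$ at which its gate is closed. A time in a phase of gate $g$ is *regular* if:

- the pending gates are exactly $g$ and its enclosing guards; and
- $(G,g)$ is open for each enclosing guard $G$.

We show that every time up to $T$ that precedes the end of the last phase is regular. This suffices. At a regular time gate 1 or gate 2 is pending, so the policy is poor by Lemma 2(c), and every phase ends with a change of policy.

At time 0 all exits are open by (H1), so time 0 is regular. Suppose all times before $t$ are regular. The following four facts concern times up to $t$ and use preferences only at earlier times.

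*(i) A timer on level $j\le d$ starts its phase with $c_y\le3u_{j+1}$. Every completed timer phase $[s,s')$ on level $j$ has $\rho(s,s')\le2u_j$.*

For the first phase, (H2) gives $\rho(0,s')\le u_{d+1}+\delta$. For a later timer, let $[a,b)$ be the wipe phase on level $j+1$ that precedes the current occurrence of $I_j$. By induction, $\rho(a,b)\le2u_{j+1}$. The timer is not live during $[a,s)$, so Lemma 1(c) and (H1) give

$$c_y(s)\le\rho(a,b)+\delta\le3u_{j+1}.$$

At time $s'$ we have $u_j\ge o_y(s')\ge\Phi(\rho(s,s'),3u_{j+1})-\delta$. The first inequality in (7) gives $\rho(s,s')\le2u_j$.

*(ii) During a wipe phase, at times before $t$, all exits of the following guard prefer open.*

Timers numbered after the wipe timer have not been live since the start of the preceding reset phase, or since time 0 in the case of gate 1. By Lemma 1(c), (H1) and (i), they have $c_y\le3u_j$ or $c_y\le1/2+\delta$. They are therefore open, and Lemma 1(d) applies.

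*(iii) A guard $G$ is open from the end of its wipe phase up to and including the start of its own phase.*

Its plain exit prefers open during the wipe phase by (ii), and during the enclosed phases by Lemma 1(b). By (H1) and (i), this exit has $c_y\le3u_{j(G)}$.

*(iv) If $G$ encloses a phase of a gate $g$ on level $j$ starting at time $s$, then $c_{(G,g)}(s)\le3u_{j+1}$.*

Let $[a,b)$ be the wipe phase preceding the current occurrence of $I_j$. During $[a,b)$ the exit $(G,g)$ prefers open, by (ii) if $j(G)=j+1$ and by Lemma 1(b) otherwise. During $[b,s)$ it prefers open by Lemma 1(b), since $g$ appears only once in $I_j$. Apply (H1) and (i).

Now let $t-1$ lie in a phase of gate $g$ on level $j$ that began at $s$. There are two cases.

*Case 1: $\hat z(t)=\hat z(t-1)$.* The pending gates are unchanged, so the phase continues. Some exit of $g$ has $o_y(t)>u_j$, and it preferred closed throughout $[s,t)$ by Lemma 1(a). Hence $\rho(s,t)>u_j-\delta$ by (H1). For each enclosing guard $G$, (H2), (iv) and (7) give

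$$o_{(G,g)}(t)\ge\Phi(u_j-\delta,3u_{j+1})-\delta>u_{j+1}\ge u_{j(G)}.$$

So $t$ is regular.

*Case 2: $\hat z(t)\neq\hat z(t-1)$.* By Lemma 2(b), the first coordinate that changes rises from 0 to 1. Its gate was pending at $t-1$ and is closed at $t$. By (iii) it is not an enclosing guard, so it is $g$, and the phase ends. Unless this was the last phase, one of the following holds.

- If $g$ is a reset timer, or a guard that is not last on its level, the next timer becomes live. It is open by (i).
- If $g$ is a wipe timer, its guard becomes live and is open by (iii). If $j>1$, the first timer of level $j-1$ also becomes live, and it is open by (i).
- If $g$ is the last guard on its level, no gate on that level or below is pending. The enclosing guard on level $j+1$ becomes critical.

In each case the pending gates are those required for the next phase. The required exits of its enclosing guards are open by (iv). So $t$ is regular. ∎

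It remains to verify (H1) and (H2) for the two algorithms.

**Theorem 1.** *There is a constant $c_1>0$ with the following property. For all sufficiently large $N$ and every blind schedule, there is an $N$-state instance on which, with probability at least $1-\exp(-N^{1/4})$, the policy of Algorithm 2 is poor at every iteration $t\le2^{N^{1/5}}$ by which it has changed fewer than $N^{c_1\log N}$ times. In particular, it is poor for all $t<N^{c_1\log N}$.*

**Proof:** Use an empty corridor and set

$$r=\lfloor N^{1/10}\rfloor,\quad d=\lfloor\tfrac1{10}\log_5N\rfloor,\quad L=2\lceil\sqrt N\rceil,\quad u_j=5^{-j},\quad \delta=u_{d+1}/4.$$

The construction needs $O(N^{7/10}\log^2N)$ states, and $r^d=N^{\Omega(\log N)}$. With $\Phi(\rho,c)=\rho-c$, the inequalities (7) read $1.4u_j>u_j+\delta$ and $2u_{j+1}-\delta>u_{j+1}+\delta$. Both hold.

Relabel the states by a uniformly random permutation. Independently at each state, swap the names of the two actions with probability $1/2$. Fix a realization of the schedule and let $T=\lfloor2^{N^{1/5}}\rfloor$. Let $O(s,t)=O_{s+1}\cup\dots\cup O_t$, with the pairs $(x,\pi_0(x))$ added when $s=0$. Put

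$$\rho(s,t)=1-\frac{|O(s,t)|}{2N}.$$

This is nonincreasing in $t$, and $\rho(0,0)=1/2$.

Fix an exit $y$ and times $s\le t$. The fraction of copies of $y$ whose *close* pair lies outside $O(s,t)$ has mean $\rho(s,t)$. The same is true for *open* pairs. We use Hoeffding's inequality [13]: the average of $L$ variables in $[0,1]$, independent or sampled without replacement, deviates from its mean by more than $a$ with probability at most $2e^{-2a^2L}$. Apply it with $a=\delta/2$, once to the positions of the copies and once to the action names. Since $\delta\ge N^{-1/10}/20$, all these fractions are within $\delta$ of their means, except with probability

$$8m^2(T+1)^2\exp(-N^{3/10}/400)\le\exp(-N^{1/4}). \tag{8}$$

Assume that they are. Suppose $y$ has a constant preference during $[s,t)$. By Lemma 2(a), a copy whose preferred pair lies in $O(s,t)$ acquires that action, or already has it, and then keeps it. This gives (H1).

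A copy that uses *open* at time $s$ and whose *close* pair lies outside $O(s,t)$ still uses *open* at time $t$. So $o_y(t)\ge\rho(s,t)-\delta-c_y(s)$. When $s=0$, a copy whose *close* pair lies outside $O(0,t)$ necessarily starts with *open*, and the last term can be dropped. This gives (H2).

Lemma 3 now applies. The bound (8) holds for every realization of the schedule. By averaging, some fixed relabeling has failure probability at most $\exp(-N^{1/4})$ over the schedule. ∎

There is room in (8) for a further factor $2^{N^{1/4}}$. The theorem therefore still holds if someone who knows the instance chooses among $2^{N^{1/4}}$ blind schedules fixed in advance.

Symmetric mutation cannot keep neglecting the same copies. This permits closer thresholds and many more levels.

**Theorem 2.** *There is a constant $c_2>0$ with the following property. Let $k\geq1$ and $d=\lfloor c_2(N/k)^{1/10}\rfloor\ge1$, and fix $\pi_0$. There is an $N$-state instance such that, for every way of choosing strengths and breaking ties in Algorithm 1, the elite is poor for all $t<2^d$ with probability at least $1-2^{1-d}$.*

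**Proof:** *Parameters.* Set $r=2$, $T=2^d$, $\Phi(\rho,c)=\rho(1-c)$ and

$$u=\frac1{20(d+1)},\qquad u_j=u\Big(2-\frac j{d+1}\Big),\qquad\delta=u^2 .$$

Then $u\le u_j\le2u$ and $u_j-u_{j+1}=20u^2$. The left sides in (7) are at least $1.7u_j$ and $u_j-13u^2$, so (7) holds. Choose an even $L=O(d^5)$ with

$$2m^2(T+1)^2\exp(-\delta^2L/288)\le2^{-d}. \tag{9}$$

Let $K\le m^2L=O(d^7)$ be the total number of copies, and let $J=2d+\lceil\log_2k\rceil$. Use $\lceil N/2\rceil$ corridor states, leaving $N'=\lfloor N/2\rfloor$ others. Since $K(J+k)/\delta=O(kd^{10})$, a small enough $c_2$ ensures that the construction fits and that

$$\chi:=K(J+k)/N'\le\delta/2 .$$

Name the actions so that $\pi_0$ is viable and $o_y(0)=1/2$ for every $y$.

*One iteration.* The elite stays viable, because a policy that leaves the corridor at $x$ has value zero at $x$. By Lemma 2(d), copies inherit their actions only from viable policies.

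A mutant of strength $\kappa$ is viable with probability $\alpha_\kappa\le2^{-\kappa}$. Modify the algorithm by discarding viable mutants of strength above $J$. This changes the run before time $T$ with probability at most $kT2^{-J}\le2^{-d}$. We analyze the modified run.

A *hit* is a pair $(i,x)$ such that mutant $i$ is viable, is retained and switches the copy $x$. A copy that is not hit keeps its action. If an iteration has exactly one hit $(i,x)$, all other retained viable policies have the same values as the elite. By (1) and Lemma 2(a), $x$ then ends with the preferred action whenever its exit has a preference.

Let $\mathbb E_t$ denote expectation given the past and the strengths at iteration $t$. The expected number of hits on any given copy is

$$\theta_t=\sum_{i:\,\kappa_i\le J}\alpha_{\kappa_i}\kappa_i/N'\le k/N' .$$

Given a particular hit, the expected number of other hits is at most $KJ/N'+K\theta_t\le\chi$. So a given copy receives the only hit with probability at least $(1-\chi)\theta_t$, and receives one of several hits with probability at most $\chi\theta_t$. Consequently

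$$\begin{aligned}\mathbb E_t\,o_y(t)&\ge(1-\theta_t)\,o_y(t-1)&&\text{always},\\ \mathbb E_t\,o_y(t)&\le(1-\theta_t)\,o_y(t-1)+\chi\theta_t&&\text{if $y$ prefers closed at }t-1,\\ \mathbb E_t\,c_y(t)&\le(1-\theta_t)\,c_y(t-1)+\chi\theta_t&&\text{if $y$ prefers open at }t-1.\end{aligned}\tag{10}$$

*Fluctuations.* Fix $y$, and let $H$ count the hits on its copies at iteration $t$. Given that a mutant of strength $\kappa\le J$ is viable, its contribution to $H$ is hypergeometric. The exponential moment of a hypergeometric variable is at most that of the corresponding binomial [13], which here is at most $(1+2L/N')^\kappa\le1+4\kappa L/N'$. The mutants are independent and $4L\theta_t\le1$, so

$$\mathbb E_t\,e^H\le e^{4L\theta_t}\le1+8L\theta_t .$$

The increment $Y=L(o_y(t)-o_y(t-1))$ satisfies $|Y|\le H$. For $|\mu|\le1$ we have $e^{\mu Y}\le1+\mu Y+\mu^2(e^H-1)$. Writing $\xi_t=o_y(t)-\mathbb E_t\,o_y(t)$, we obtain

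$$\mathbb E_t\,e^{\mu L\xi_t}\le e^{8\mu^2L\theta_t}.$$

Thus $\exp\big(\sum_{s<n\le t}(\mu L\xi_n-8\mu^2L\theta_n)\big)$ has expectation at most 1. Take $\mu=\pm\delta/48$. By Markov's inequality and (9), with probability at least $1-2^{-d}$,

$$\Big|\sum_{s<n\le t}\xi_n\Big|\le\frac\delta6\Big(1+\sum_{s<n\le t}\theta_n\Big)\quad\text{for all $y$ and all }s\le t\le T. \tag{11}$$

Assume (11), and let $R(s,t)=\prod_{s<n\le t}(1-\theta_n)$. Fix $s<t$. For $a\in(0,1]$, let $n_a$ be the least $n>s$ with $R(n,t)\ge a$. Then $\sum_{n_a\le n\le t}\theta_n\le1+\ln(1/a)$, so

$$\Big|\sum_{s<n\le t}R(n,t)\xi_n\Big|=\Big|\int_0^1\sum_{n_a\le n\le t}\xi_n\,da\Big|\le\frac\delta6\int_0^1\Big(2+\ln\frac1a\Big)da=\frac\delta2 .$$

*Conclusion.* Iterate (10), using this bound and $\sum_{s<n\le t}\theta_nR(n,t)\le1$. We always have

$$o_y(t)\ge R(s,t)\,o_y(s)-\delta .$$

If $y$ prefers closed throughout $[s,t)$, then $o_y(t)\le R(s,t)\,o_y(s)+\delta$. The same upper bound holds for $c_y$ if $y$ prefers open throughout. These are (H1) and (H2), with $\rho(s,t)=R(s,t)$ for $s>0$ and $\rho(0,t)=R(0,t)/2$. Lemma 3 completes the proof. ∎

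## V. DISCUSSION

The sampling regime of [2] is designed to make noisy comparisons eventually agree with exact ones. In the MDP setting, exact comparisons still leave a superpolynomial search cost for the algorithms above, although a short improving path always exists.

Theorem 1 also bears on linear programming. An improving single-state switch is a simplex pivot in the standard linear program of an MDP [14]. Hence no simplex rule runs in polynomial time if it scans the columns in a sequence drawn in advance and enters each improving column it meets.

The long horizon is necessary. Let $\Gamma=\sum_x(V^*(x)-V^\pi(x))$. By (1), some state has $\Delta^\pi(x)\ge(1-\gamma)\Gamma/N$, and switching it lowers $\Gamma$ by at least that amount. With one uniformly random single-state mutant per iteration, it follows that

$$\mathbb E\,\Gamma_t\le N\big(1-(1-\gamma)/N^2\big)^t .$$

So this form of EPI reaches constant accuracy in time polynomial in $N$ and $1/(1-\gamma)$. Our theorems show that neither kind of tuning can replace $1/(1-\gamma)$ by the bit length of the data.

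The results do not cover rules that use observed values or successes to decide which states to change. They also leave out correlated multi-state mutants under policy switching, populations comparable to $N$, and offspring bred from non-elite parents as in [1]. Finally, we do not know whether $N^{\Omega(\log N)}$ can be raised to $2^{N^{\Omega(1)}}$ for all blind schedules. Our proof loses a constant factor in the thresholds at each level, because a schedule can preserve old decisions by neglecting them.
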